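# A short proof of the exact formula for the scatter halfspace depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter halfspace depth (**sHD**) measures how well a positive definite matrix describes the spread of a multivariate dataset. Its definition involves all directions in $\mathbb R^d$. Liu, Liu, Laketa, Nagy and Chen showed that, for data in general position, finitely many directions suffice, and based their exact algorithm on this theorem. We give a short, self-contained proof of the full theorem in every dimension. It uses one system of linear equations and one circular arc, and needs no decomposition of the sphere.

## 1 Introduction: Scatter halfspace depth and its exact formula

The halfspace depth of Tukey (1975) ranks a point of $\mathbb R^d$ by the least number of observations in a closed halfspace containing it. Following Zhang (2002), a counterpart for matrices was developed by Chen et al. (2018) and Paindaveine and Van Bever (2018). Let $\mathcal X$ consist of $x_1,\dots,x_n\in\mathbb R^d$, let $\mu\in\mathbb R^d$, and let $\Sigma$ be a positive definite $d\times d$ matrix. The integer-valued scatter halfspace depth of $\Sigma$ is

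$$
\mathrm{sHD}(\Sigma,\mu,\mathcal X)=\min_{\|u\|=1}\min\Big\{\#\{i:|u^\top(x_i-\mu)|\le\sqrt{u^\top\Sigma u}\},\ \#\{i:|u^\top(x_i-\mu)|\ge\sqrt{u^\top\Sigma u}\}\Big\}. \tag{1}
$$

To evaluate a depth exactly, one needs to reduce the search over directions to a finite one. For the location depth, see Dyckerhoff and Mozharovskyi (2016). For **sHD**, the reduction is the main theorem of Liu et al. (2022, Theorem 1). Their proof, the only one known to us, divides the unit sphere into regions called shells, studies the objective function near their boundaries, and finds a suitable direction on each shell by two nested iterations.

We prove the same theorem by following a single, well-chosen minimizer. The devices involved have precedents. Tilting a direction and moving it along an arc both occur in Liu et al. (2022, Lemmas 3 and 5). Choosing a point with as many active constraints as possible is standard in linear programming and in real algebraic geometry (Basu et al., 2006, Chapter 13). Heitsch and Henrion (2020, Lemma 4) add boundary points to an optimal spherical cap without losing optimality. In a ball placement problem, Petručeņa (2026, Lemma 2.2; see also Lemma 3.4) moves toward a prescribed candidate and stops at the first contact. Our contribution is to combine these devices so that the shells and both iterations become unnecessary. No result of these works is used in the proof.

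Section 2 states the theorem and compares the two arguments. The complete proof is in the Appendix.

**Notations.** The unit sphere of $\mathbb R^d$, $d\ge1$, is $\mathcal S^{d-1}$, and its points are *directions*. A *flat* is an affine subspace. Datasets are multisets, and $\#$ counts with multiplicity. The index $i$ ranges over $\{1,\dots,n\}$.

## 2 Setting and main result

### 2.1 Affine invariance and slabs

Let $\mathcal Y$ consist of the points $y_i=\Sigma^{-1/2}(x_i-\mu)$. The map $u\mapsto v=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$ is a bijection of $\mathcal S^{d-1}$, and $v^\top y_i=u^\top(x_i-\mu)/\sqrt{u^\top\Sigma u}$. Hence (1) equals

$$
\mathrm{sHD}(\mathcal Y)=\min_{u\in\mathcal S^{d-1}}h(u),\qquad h(u)=\min\big\{\#\{i:|u^\top y_i|\le1\},\ \#\{i:|u^\top y_i|\ge1\}\big\}.
$$

The *slab* of $u$ is $\{x:|u^\top x|\le1\}$. We say that $y_i$ lies *inside* it, *on its boundary*, or *outside* it when $|u^\top y_i|$ is less than, equal to, or greater than $1$. Leaving the boundary points out of both counts gives

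$$
p(u)=\#\{i:|u^\top y_i|<1\},\qquad q(u)=\#\{i:|u^\top y_i|>1\},\qquad g(u)=\min\{p(u),q(u)\}.
$$

### 2.2 General position with respect to the sphere

Let $\mathcal Y^*$ consist of the $2n$ points $\pm y_1,\dots,\pm y_n$. For a direction $u$, put

$$
H_u=\{x\in\mathbb R^d:u^\top x=1\},\qquad A(u)=H_u\cap\mathcal Y^*.
$$

Thus $y_i$ is on the boundary of the slab of $u$ exactly when $y_i$ or $-y_i$ belongs to $A(u)$. Both definitions below are those of Liu et al. (2022).

**Definition 1.** The dataset $\mathcal Y$ is *in general position with respect to* $\mathcal S^{d-1}$ if, for every direction $u$ and every $k\in\{2,\dots,d+1\}$, no $k$ members of the multiset formed by $u$ and the points of $A(u)$ lie in a flat of dimension $k-2$.

This multiset lies in the hyperplane $H_u$. Under Definition 1 it therefore has at most $d$ members, and they are affinely independent. Since $H_u$ misses the origin, for every direction $u$,

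$$
u\text{ and the points of }A(u)\text{ are linearly independent; in particular, }\#A(u)\le d-1. \tag{2}
$$

We use general position only through (2).

### 2.3 Main theorem

**Definition 2.** A *maximal subset* of $\mathcal Y^*$ is a member $M$ of the finite family $\{A(u):u\in\mathcal S^{d-1}\}$ that is maximal under inclusion. Its *maximal directions* are the directions $u$ with $A(u)=M$.

A maximal subset $M=A(u)$ of $d-1$ points has exactly two maximal directions. Indeed, by (2) the equations $a^\top x=1$, $a\in M$, define a line through $u$. This line is not tangent to the sphere, because $u\notin\operatorname{span}M$.

**Theorem 1** (Liu et al., 2022). *Suppose that $\mathcal Y$ is in general position with respect to $\mathcal S^{d-1}$, and that a finite set $\mathcal U\subset\mathcal S^{d-1}$ contains*

- *both maximal directions of every maximal subset with $d-1$ points, and*
- *at least one maximal direction, chosen arbitrarily, of every maximal subset with fewer than $d-1$ points.*

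*Then*

$$
\mathrm{sHD}(\mathcal Y)=\min_{u\in\mathcal U}\min\big\{\#\{i:|u^\top y_i|<1\},\ \#\{i:|u^\top y_i|>1\}\big\}. \tag{3}
$$

**Remark 1.** If no $H_u$ meets $\mathcal Y^*$, the empty set is the maximal subset. The proof covers this case, and the case $d=1$, without change.

**Remark 2.** The proof also works as written if $\mathcal Y^*$ is taken as a set of distinct points satisfying (2), while $p$, $q$ and $h$ still count all indices $i$. Formula (3) thus extends to repeated observations, such as bootstrap resamples of a dataset in general position.

**Remark 3.** Some assumption is needed before boundary points can be discarded. For $y_1=(\sqrt2,0)^\top$ and $y_2=(0,\sqrt2)^\top$, every direction satisfies $(u^\top y_1)^2+(u^\top y_2)^2=2$, so $h\ge1$ everywhere. Yet $g=0$ at the maximal direction $(1,1)^\top/\sqrt2$.

### 2.4 The proof: General description

The function $h$ can jump upward when an observation reaches the boundary of a moving slab, whereas $g$ cannot. We therefore replace $h$ by $g$ on the whole sphere first. This takes one explicit computation, formula (4) below. It replaces the neighborhood infima and the limiting analysis of slabs within $H_u$ in Liu et al. (2022, Sections A.1 and A.3).

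Next we take a minimizer of $g$ with the most boundary points, and rotate its slab toward a direction in $\mathcal U$ while keeping those points on the boundary. A first new contact would give a minimizer with more boundary points, so none occurs. This replaces the shells, the lemma on dimensions of intersections, and the nested iterations (Sections A.2, A.4 and A.5 there). Because the rotation ends in $\mathcal U$, the arbitrary choice of directions in the theorem needs no separate justification.

## Appendix A: Proof of Theorem 1

In Section A.1 we show that the depth is the minimum of $g$ over the sphere. In Section A.2 we show that this minimum is attained in $\mathcal U$. The hypotheses of Theorem 1 are assumed throughout. All minima exist, since $g$ and $h$ take finitely many values.

### A.1 Discarding boundary points: An explicit tilt

**Lemma 1.** $\mathrm{sHD}(\mathcal Y)=\min_{u\in\mathcal S^{d-1}}g(u)$.

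*Proof.* Since $g\le h$, it suffices to show that $\mathrm{sHD}(\mathcal Y)\le g(u)$ for each direction $u$. By (2), there is $w\in\mathbb R^d$ with $w^\top u=0$ and $w^\top a=1$ for all $a\in A(u)$. The directions $u_t=(u+tw)/\|u+tw\|$ satisfy

$$
u_t^\top a=\frac{1+t}{\sqrt{1+t^2\|w\|^2}}=1+t+O(t^2)\qquad\text{as }t\to0,\text{ for all }a\in A(u). \tag{4}
$$

Pass from $u$ to $u_t$ with $|t|$ small. By (4), all boundary observations move outside the slab if $t>0$, and inside if $t<0$. By continuity, the other observations stay strictly on their sides. Hence

$$
\#\{i:|u_t^\top y_i|\le1\}=p(u)\ \text{ if }t>0,\qquad \#\{i:|u_t^\top y_i|\ge1\}=q(u)\ \text{ if }t<0.
$$

Both counts are at least $\mathrm{sHD}(\mathcal Y)$, and therefore so is $g(u)$. $\square$

### A.2 Reaching the finite set: A single arc

**Lemma 2.** *Some direction in $\mathcal U$ minimizes $g$ over $\mathcal S^{d-1}$.*

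*Proof.* Among the minimizers of $g$, choose $u$ with $\#A(u)$ as large as possible. If $u\in\mathcal U$ we are done, so suppose not. Then $\#A(u)\le d-2$: otherwise, by (2), $A(u)$ would be a maximal subset of $d-1$ points, and $u$ would belong to $\mathcal U$.

As $A(u)$ is contained in some maximal subset, there is $v\in\mathcal U$ with $A(u)\subseteq A(v)$. The flat

$$
\{x\in\mathbb R^d:a^\top x=1\text{ for all }a\in A(u)\}
$$

contains the distinct points $u$ and $v$, and has dimension at least $2$. A two-dimensional plane through $u$ and $v$ within this flat meets the sphere in a circle. Every direction $x$ on that circle satisfies $A(u)\subseteq A(x)$.

Let $J=\{i:|u^\top y_i|\ne1\}$. Follow an arc of the circle from $u$ to $v$, and stop at the first direction $z$ such that

$$
z=v\qquad\text{or}\qquad|z^\top y_i|=1\text{ for some }i\in J. \tag{5}
$$

There is a first one, since (5) defines a nonempty closed subset of the arc.

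At $z$, the observations with $i\notin J$ are still on the boundary of the slab. By the intermediate value theorem, each observation with $i\in J$ is on its original side or on the boundary. So $p(z)\le p(u)$ and $q(z)\le q(u)$, and $z$ also minimizes $g$.

Since $A(u)\subseteq A(z)$, the choice of $u$ forces $A(z)=A(u)$. This excludes the second alternative in (5). Hence $z=v\in\mathcal U$. $\square$

Lemmas 1 and 2 give $\mathrm{sHD}(\mathcal Y)=\min_{u\in\mathcal U}g(u)$, which is (3). Theorem 1 is proved.
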